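\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ltwo}[1]{\lVert #1\rVert_{L^2}}

\title{A short proof of the quantum speedup for loss estimation\\
in deep learning-based PDE solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep learning-based solvers for nonlinear partial differential equations minimise a loss function that has to be estimated by sampling. Mouton, Reiter, Chen and Rebentrost showed that a quantum computer can estimate this loss to error $\epsilon$ with $\tilde O(\lambda_{\max}/\epsilon)$ runs of the solver, where $\lambda_{\max}^2$ is their bound on the second moment of the payoff. In this work, we give a short, self-contained proof of their theorem, without the logarithmic factors. We use the Grover-type operator of Kothari and O'Donnell, but replace its spectral analysis by a one-line residual bound for an explicit vector. The bound shows that each application of the operator turns a single qubit by about twice the unknown mean. Neither amplitude estimation nor phase estimation is needed. Apart from elementary facts, the proof quotes only the inequalities of Hoeffding and Doob.
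\end{abstract}

\section{Introduction}

Nonlinear partial differential equations (PDEs) in many variables arise in finance, control and physics, and grid-based methods for them have a cost exponential in the dimension. The solver of Han, Jentzen and E \cite{Han} avoids a spatial grid by training neural networks (NNs) along random paths. Its loss function is an expectation, so plain Monte Carlo sampling spends on the order of $\epsilon^{-2}$ paths to evaluate it to error $\epsilon$.

Mouton, Reiter, Chen and Rebentrost \cite{Mouton} examined several ways of accelerating this solver. Their main theorem (Result~4 in \cite{Mouton}) lowers the dependence on the error to $\tilde O(\epsilon^{-1})$ and counts the calls to each component. The proof rests on Montanaro's quantum-accelerated Monte Carlo (QAMC) method \cite{Montanaro}, on the strong convergence theory of stochastic differential equations (SDEs) \cite{KP}, and on a multidimensional Riemann sum estimate.

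In this work, we prove the theorem without these three tools. In Section~\ref{sec:qamc} we derive QAMC from first principles. The simplification lies there, in Eq.~\eqref{eq:residual}. In Section~\ref{sec:pde} one classical inequality controls both the second moment of the payoff and the discretisation error, and the theorem follows as Result~\ref{res:main}. Section~\ref{sec:discussion} discusses its scope, and Appendix~\ref{app:model} fixes the computational model.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. For a complex random variable $w$ we set $\Ltwo{w}=(\E|w|^2)^{1/2}$. The variance is denoted by $\V$, and $\tilde O$ suppresses logarithmic factors. The two inequalities we quote are the following.
\begin{itemize}
\item \emph{Hoeffding} \cite{Hoeffding}. The average of $M$ independent $\pm1$-valued random variables differs from its expectation by more than $a$ with probability at most $2e^{-Ma^2/2}$.
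\item \emph{Doob} \cite{Durrett}. Square-integrable martingale differences $b_j\in\mathbb R^d$ satisfy
$\E\max_{m\le n}\norm{\sum_{j<m}b_j}^2\le4\sum_{j<n}\E\norm{b_j}^2$.
\end{itemize}

\subsection{The Deep Learning Solver}

The method of \cite{Han} addresses equations on $[0,T]\times\mathbb R^d$ of the form
\[
\partial_tu+\tfrac12\operatorname{Tr}(\sigma\sigma^\top\operatorname{Hess}_xu)+\mu\cdot\nabla u+f(t,x,u,\sigma^\top\nabla u)=0,
\qquad u(T,x)=g(x).
\]
Let $\Delta t=T/N$, $t_n=n\Delta t$ and $\Delta W_n=\sqrt{\Delta t}\,G_n$, where $G_0,\dots,G_{N-1}$ are independent standard Gaussian vectors in $\mathbb R^d$. From given values $\hat X_0=X_{t_0}$ and $\hat u_0=u_0$, the solver computes
\begin{align}
\hat X_{n+1}&=\hat X_n+\mu(t_n,\hat X_n)\Delta t+\sigma(t_n,\hat X_n)\Delta W_n,\label{eq:X}\\
\hat u_{n+1}&=\hat u_n-f(t_n,\hat X_n,\hat u_n,\zeta_n)\Delta t+\zeta_n\cdot\Delta W_n.\label{eq:u}
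\end{align}
Here $\zeta_0=\sigma^\top\nabla u_0$ is a parameter, and for $n\ge1$ the vector $\zeta_n$ is the output of the $n$th NN on input $\hat X_n$. The payoff is $f_p=|g(\hat X_N)-\hat u_N|^2$. The task is to estimate the loss $l=\E f_p$ for fixed values of the trainable parameters.

\subsection{Related Work: Quantum Mean Estimation}

Montanaro's estimator \cite{Montanaro}, which builds on Heinrich's \cite{Heinrich}, splits a random variable into dyadic ranges and runs amplitude estimation \cite{BHMT} on each. Amplitude estimation in turn relies on phase estimation. Mean estimation has recently also been carried over to the framework of transducers \cite{CAG}.

The closest work is that of Kothari and O'Donnell \cite{KO}, who first removed the logarithmic factors. The operator we use, its angle $2\arctan y$, and the special role of the vectors $1\pm iy$ are all theirs. They analyse the distribution of the eigenphases, obtain a test for the size of the mean by phase estimation or a Hadamard test, and then perform a binary search. With further reductions they also handle an unknown variance, which is not needed here. Tang \cite{Tang} describes the eigenvectors of such operators explicitly and refines an estimate of the mean in stages by phase estimation.

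Three smaller ingredients are also borrowed. Subtracting the current estimate and halving the error is Grover's loop for bounded variables \cite{Grover}. Giving the cheap rounds a smaller failure probability is done in \cite{KO}. An extra qubit that carries the phases $e^{\pm i\varphi}$, which is our rotation in another basis, appears in \cite{Shyamsundar}.

Our contribution is thus a shorter argument for a known rate. The residual bound \eqref{eq:residual} makes the spectral analysis unnecessary, and it shows that an average of single-qubit measurements returns the mean together with its sign. We are not aware of this argument in the literature.

\section{Quantum-Accelerated Monte Carlo with One Readout Qubit}
\label{sec:qamc}

A \emph{sampler} for a real random variable $Y$ is a unitary $\A$ with
\begin{equation}
\A\ket{0}=\ket{\psi}=\sum_\omega\sqrt{p_\omega}\,\ket{\omega},\label{eq:sampler}
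\end{equation}
where the $\ket\omega$ are distinct computational basis states and one register of $\ket\omega$ holds $Y(\omega)$. Expectations of functions of $\omega$ are taken with the weights $p_\omega$.

\subsection{Reading a Small Mean}

Let $y=Y-c$ for a known constant $c$, and attach one qubit to the sampler. Let $V$ be the following operation.
\begin{enumerate}
\item Rotate the qubit through the angle $2\arctan y(\omega)$ in the real plane spanned by $\ket0$ and $\ket1$.
\item Apply the reflection $2\ket\psi\bra\psi-I=\A(2\ket0\bra0-I)\A^\dagger$ to the other registers.
\end{enumerate}
The \emph{experiment of length $k$} prepares $\ket\psi\ket0$, applies $V^k$, and measures the Pauli $X$ observable of the qubit. It makes $2k+1$ calls to $\A$ or $\A^\dagger$ and returns an outcome $\xi=\pm1$.

To follow the experiment, we identify the plane of the qubit with $\mathbb C$. That is, a complex random variable $w$ stands for the vector
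\[
\sum_\omega\sqrt{p_\omega}\,\ket\omega\bigl(\operatorname{Re}w(\omega)\ket0+\operatorname{Im}w(\omega)\ket1\bigr),
\]
whose length is $\Ltwo w$. The initial state is the constant $1$, and the two steps of $V$ act as
\[
w\mapsto\frac{1+iy}{1-iy}\,w
\qquad\text{and}\qquad
w\mapsto2\,\E w-w.
\]
Hence $V$ is a complex-linear isometry. If $w=V^k1$ is the final state, then $\E\xi=\E[2\operatorname{Re}w\operatorname{Im}w]=\operatorname{Im}\E[w^2]$.

Put $m=\E y$ and $s=\Ltwo y$, so that $|m|\le s$, and consider $\phi=1-iy$. The rotation sends $\phi$ to $1+iy$, which the reflection sends to $1+2im-iy$. Using $|e^{i\theta}-1-i\theta|\le\theta^2/2$ and $|e^{i\theta}-1|\le|\theta|$, we get
\begin{equation}
\Ltwo{V\phi-e^{2im}\phi}
=\Ltwo{(1+2im-e^{2im})+iy(e^{2im}-1)}
\le2m^2+2|m|s\le4|m|s.
\label{eq:residual}
\end{equation}
The factor $|m|$ on the right is what lets us iterate $V$ about $1/|m|$ times. Suppose that $4k|m|\le1$. Since $V$ is an isometry, the errors of $k$ steps at most add, so $\Ltwo{V^k\phi-e^{2ikm}\phi}\le4k|m|s\le s$. As $\Ltwo{\phi-1}=s$, it follows that
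\[
\Ltwo{w-e^{2ikm}}\le3s.
\]
The Cauchy--Schwarz inequality now gives
\[
|\E\xi-\sin(4km)|\le\bigl|\E[(w-e^{2ikm})(w+e^{2ikm})]\bigr|\le6s.
\]
Finally, $|\sin\theta-\theta|\le1/6$ for $|\theta|\le1$. We have proved the following.

\begin{lemma}[Readout of a Small Mean]
\label{lem:read}
If $\Ltwo y\le1/36$ and $|\E y|\le1/(4k)$, then the experiment of length $k$ satisfies $|\E\xi-4k\,\E y|\le1/3$.
\end{lemma}

\subsection{Halving the Error}

Suppose we know that $\Ltwo Y\le\lambda$, and let $0<\epsilon<\lambda$ and $0<\delta\le1/2$. After rescaling $Y$, $\lambda$ and $\epsilon$ by a common factor, we may assume $\lambda=1/64$. Set $J=\lceil\log_2(\lambda/\epsilon)\rceil$ and $c_0=0$. In round $j=0,\dots,J-1$, let
\[
k_j=16\cdot2^j,\qquad M_j=\bigl\lceil72\ln(2^{J-j+1}/\delta)\bigr\rceil.
\]
Run the experiment of length $k_j$ on $y=Y-c_j$ a total of $M_j$ times. With $\bar\xi_j$ the average outcome, set
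\[
c_{j+1}=c_j+\frac{\bar\xi_j}{4k_j}.
\]
The output is $c_J$.

Call a round \emph{good} if $\bar\xi_j$ is within $1/6$ of its expectation given the earlier rounds. By Hoeffding's inequality, round $j$ fails to be good with probability at most $\delta\,2^{j-J}$. So all rounds are good with probability at least $1-\delta$. In that event we claim that
\begin{equation}
|\E Y-c_j|\le2^{-j}\lambda\qquad(0\le j\le J).\label{eq:invariant}
\end{equation}
This is clear for $j=0$. If it holds for some $j<J$, then $|\E y|\le2^{-j}\lambda=1/(4k_j)$ and
\[
\E[y^2]=\V[Y]+(\E y)^2\le2\lambda^2<36^{-2}.
\]
Lemma~\ref{lem:read} therefore gives $|\bar\xi_j-4k_j(\E Y-c_j)|\le1/3+1/6=1/2$. Dividing by $4k_j$ yields \eqref{eq:invariant} for $j+1$. In particular, $|\E Y-c_J|\le\epsilon$.

With $h=J-j$, the number of calls is
\[
\sum_{j<J}M_j(2k_j+1)=O\Bigl(2^J\sum_{h\ge1}2^{-h}\bigl(h+\log(1/\delta)\bigr)\Bigr)=O\bigl(2^J\log(1/\delta)\bigr).
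\]
Since $2^J\le2\lambda/\epsilon$, this establishes the estimator we need.

\begin{lemma}[Mean Estimation]
\label{lem:mean}
Let $\A$ be a sampler for $Y$, with a known bound $\Ltwo Y\le\lambda$. For $0<\epsilon<\lambda$ and $0<\delta\le1/2$, the procedure above estimates $\E Y$ to additive error $\epsilon$ with probability at least $1-\delta$. It makes $O((\lambda/\epsilon)\log(1/\delta))$ calls to $\A$ and $\A^\dagger$.
\end{lemma}

\section{Quantum-Accelerated Monte Carlo and the PDE Solver}
\label{sec:pde}

\subsection{Estimating the Loss Function}

\textbf{Setting} -- The access model is that of \cite{Mouton}. The unitaries $U_{X_{t_0}}$, $U_{u_0}$, $U_{\sigma^\top\nabla u_0}$ and $U_{t_0}$ load the fixed initial values. The unitaries $U_\mu$, $U_\sigma$, $U_f$, $U_{\mathrm{NN}}$ and $U_{\mathrm{loss}}$ evaluate $\mu$, $\sigma$, $f$, a NN and the payoff, and $U_{\mathrm{Gauss}}$ loads one discretised Gaussian. Of the hypotheses in \cite{Mouton} we need only the following two. As in the derivation there, the domain on which they hold is understood to contain all the arguments that occur.

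\begin{assumption}
\label{ass:coeff}
The functions $\mu$ and $\sigma$ are Lipschitz continuous.
\end{assumption}

\begin{assumption}
\label{ass:payoff}
The payoffs $f_p$ and $f_p'$ of any two paths $(x_n)$ and $(x_n')$, each with its own increments, satisfy $|f_p-f_p'|^2\le L_{f_p}\max_n\norm{x_n-x_n'}^2$.
\end{assumption}

By Assumption~\ref{ass:coeff} we can fix $\kappa$ such that, for $F\in\{\mu,\sigma\}$ and $t\in[0,T]$,
\[
\norm{F(t,x)-F(t,x')}^2\le\kappa\norm{x-x'}^2,\qquad\norm{F(t,x)}^2\le\kappa(1+\norm x^2).
\]
We put $\alpha=3\kappa T(T+4)$ and $K_{f_p}=L_{f_p}+f_p(0)^2$, where $f_p(0)$ is the payoff of the zero path. The theorem of \cite{Mouton} is stated in terms of
\begin{equation}
\lambda_{\max}^2=K_{f_p}\bigl(1+K_2(\Delta t)^{2r}+C(1+\norm{X_{t_0}}^2)\bigr).\label{eq:lmax}
\end{equation}
Here $K_2(\Delta t)^{2r}$ and $C(1+\norm{X_{t_0}}^2)$ are by definition upper bounds on $\E\max_n\norm{\hat X_n-X_{t_n}}^2$ and $\E\max_n\norm{X_{t_n}}^2$, where $X_t$ solves the SDE that \eqref{eq:X} discretises.

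\medskip\noindent
\textbf{Variance Bound} -- We first carry out a standard Gronwall argument (cf.\ \cite{KP}), in a form that we can use twice. Let $Z_0$ be fixed and let $Z_{n+1}=Z_n+a_n\Delta t+b_n\sqrt{\Delta t}$, where the $b_n$ are martingale differences. Suppose that, for some $\beta,\rho\ge0$,
\[
\E\norm{a_n}^2,\ \E\norm{b_n}^2\le\beta\bigl(\rho+\E\norm{Z_n}^2\bigr).
\]
Write $S_n=\rho+\E\max_{j\le n}\norm{Z_j}^2$, and split $Z_j$ into $Z_0$, the sum of the $a$-terms and the sum of the $b$-terms. Applying Cauchy--Schwarz to the first sum and Doob's inequality to the second, we get
\[
S_n\le\rho+3\norm{Z_0}^2+3\beta(T+4)\Delta t\sum_{j<n}S_j.
\]
By induction, $S_n\le(\rho+3\norm{Z_0}^2)(1+3\beta(T+4)\Delta t)^n$, and so
\begin{equation}
\rho+\E\max_{n\le N}\norm{Z_n}^2\le(\rho+3\norm{Z_0}^2)\,e^{3\beta T(T+4)}.\label{eq:gronwall}
\end{equation}
To bound $b_n$ in both applications, note that $\E\norm{HG}^2\le\tau\,\E\norm H^2$ whenever the entries of $G$ are independent and centred with variance at most $\tau$, and the matrix $H$ is independent of $G$.

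Taking $Z_n=\hat X_n$, $\beta=\kappa$ and $\rho=1$ in \eqref{eq:gronwall} gives
\begin{equation}
\Lambda:=1+\E\max_n\norm{\hat X_n}^2\le(1+3\norm{X_{t_0}}^2)\,e^{\alpha}.\label{eq:Lambda}
\end{equation}
By Assumption~\ref{ass:payoff} and Cauchy--Schwarz,
\[
f_p^2\le\Bigl(f_p(0)+\sqrt{L_{f_p}}\max_n\norm{\hat X_n}\Bigr)^2\le K_{f_p}\Bigl(1+\max_n\norm{\hat X_n}^2\Bigr).
\]
Hence $\Ltwo{f_p}\le\lambda$ for every $\lambda>0$ with
\begin{equation}
\lambda^2\ge K_{f_p}\Lambda.\label{eq:lambda}
\end{equation}
The choice $\lambda=\sqrt2\,\lambda_{\max}$ qualifies, because $\norm{\hat X_n}^2\le2\norm{\hat X_n-X_{t_n}}^2+2\norm{X_{t_n}}^2$. Equation~\eqref{eq:Lambda} supplies another choice, which is explicit, independent of $N$, and makes no reference to the SDE. Fix any $\lambda$ satisfying \eqref{eq:lambda}. We may assume $\epsilon<\lambda$, since otherwise $0$ is an adequate estimate.

\medskip\noindent
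\textbf{Error Analysis} -- Let $B$ be the least power of two with $B\ge4\lambda e^\alpha/\epsilon$. For real $z$, obtain $q(z)$ by clipping $z$ to $[-B,B]$ and rounding towards zero to a multiple of $1/B$. Then $q$ is odd, takes $2B^2+1$ values, and satisfies
\[
|q(z)|\le|z|,\qquad|z-q(z)|\le\frac1B+\frac{z^2}{4B},
\]
where we used $|z|-B\le z^2/(4B)$. Let $\tilde G_n=q(G_n)$, entry by entry. The entries of $\tilde G_n$ are independent and centred, with variance at most $1$. Those of $G_n-\tilde G_n$ are independent and centred, with variance at most $4/B^2$, since a standard Gaussian has fourth moment $3$.

Let $\tilde X_n$ and $Y$ be the path and the payoff obtained with $\tilde G_n$ in place of $G_n$. The difference $Z_n=\hat X_n-\tilde X_n$ starts at $0$ and has
\begin{align*}
a_n&=\mu(t_n,\hat X_n)-\mu(t_n,\tilde X_n),\\
b_n&=\bigl(\sigma(t_n,\hat X_n)-\sigma(t_n,\tilde X_n)\bigr)\tilde G_n+\sigma(t_n,\hat X_n)(G_n-\tilde G_n).
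\end{align*}
Thus \eqref{eq:gronwall} applies with $\beta=2\kappa$ and $\rho=4\Lambda/B^2$. Together with Assumption~\ref{ass:payoff}, it gives
\[
\Ltwo{Y-f_p}^2\le L_{f_p}\,\frac{4\Lambda}{B^2}\,e^{2\alpha}\le\frac{4\lambda^2e^{2\alpha}}{B^2}\le\frac{\epsilon^2}{4}.
\]
Consequently,
\begin{equation}
|\E Y-l|\le\epsilon/2\qquad\text{and}\qquad\Ltwo Y\le2\lambda.\label{eq:Y}
\end{equation}

\medskip\noindent
\textbf{Quantum Circuit} -- We take the distribution loaded by $U_{\mathrm{Gauss}}$ to be that of one entry of $\tilde G_n$. The circuit $\A$ loads the four initial values and calls $U_{\mathrm{Gauss}}$ on $dN$ registers. It then performs the $N$ updates \eqref{eq:X} and \eqref{eq:u}, writing every value into a fresh register, and finishes with one call to $U_{\mathrm{loss}}$. An update takes at most one call to each of $U_\mu$, $U_\sigma$, $U_f$ and $U_{\mathrm{NN}}$, and $O(d^2)$ arithmetic operations and registers.

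Every register holds a function of the Gaussian registers, so $\A$ is a sampler for $Y$ in the sense of \eqref{eq:sampler}. The rotation and the reflection about $\ket0$ add $O(d^2N)$ operations to each application of $V$ (see Appendix~\ref{app:model}).

\medskip\noindent
\textbf{Query Complexities} -- Apply Lemma~\ref{lem:mean} to $\A$ with the bound $2\lambda$ and the error $\epsilon/2$. By \eqref{eq:Y}, the output is within $\epsilon$ of $l$ with probability at least $1-\delta$. Multiplying the number of calls to $\A$ by the counts above completes the proof of the theorem.

\begin{result}[Quantum-Accelerated Estimation of the Loss]
\label{res:main}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:payoff} hold, and let $\lambda$ be $\sqrt2\,\lambda_{\max}$ or any other known number satisfying \eqref{eq:lambda}. For $0<\epsilon<\lambda$ and $0<\delta\le1/2$, put $Q=(\lambda/\epsilon)\log(1/\delta)$. A quantum algorithm estimates the loss $l$ to additive error $\epsilon$, with probability at least $1-\delta$, using
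\begin{itemize}
\item $O(Q)$ queries to each of $U_{X_{t_0}}$, $U_{u_0}$, $U_{\sigma^\top\nabla u_0}$, $U_{t_0}$ and $U_{\mathrm{loss}}$,
\item $O(NQ)$ queries to each of $U_\mu$, $U_\sigma$, $U_f$ and $U_{\mathrm{NN}}$,
\item $O(dNQ)$ queries to $U_{\mathrm{Gauss}}$,
\item $O(d^2NQ)$ arithmetic operations.
\end{itemize}
Each discretised Gaussian occupies $O(1+\alpha+\log(\lambda/\epsilon))$ qubits. All implied constants are absolute.
\end{result}

For $\lambda=\sqrt2\,\lambda_{\max}$ and $\delta=0.01$, this is Result~4 of \cite{Mouton} with $O$ in place of $\tilde O$. The classical benchmark used there is the sample average, for which Chebyshev's inequality gives the same list with $\lambda_{\max}^2/\epsilon^2$ in place of $Q$.

\subsection{Losses and Gradients of Neural Networks}

The statements on NNs in \cite{Mouton} also follow from Lemma~\ref{lem:mean}, since each needs only a second moment. Let $f_{\mathrm{NN}}(X)$ be the scalar loss of a NN with $n_\theta$ parameters on a random input $X\in\mathbb R^d$ whose distribution we can load. The success probability below is $0.99$.

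Suppose that $|f_{\mathrm{NN}}(x)-f_{\mathrm{NN}}(x')|^2\le L\norm{x-x'}^2$. As for the payoff,
\[
\E[f_{\mathrm{NN}}(X)^2]\le D:=(L+f_{\mathrm{NN}}(0)^2)(1+\E\norm X^2),
\]
so $O(\sqrt D/\epsilon)$ queries estimate the mean loss. This is the scale-invariant form of Result~1 of \cite{Mouton}, which is printed with $D$ in place of $\sqrt D$ and follows whenever $D\ge1$.

Suppose next that the gradient with respect to the parameters satisfies $\norm{\nabla f_{\mathrm{NN}}}_\infty^2\le g_{\max}$, and that a unitary computes $\nabla f_{\mathrm{NN}}\cdot v$. This quantity has second moment at most $g_{\max}n_\theta\norm v^2$. Its mean therefore costs $O(\sqrt{g_{\max}n_\theta}\,\norm v/\epsilon)$ queries, which is Result~3 of \cite{Mouton}.

Finally, for an independent standard Gaussian $v$, the forward gradient $(\nabla f_{\mathrm{NN}}\cdot v)v$ has mean $\E\nabla f_{\mathrm{NN}}$. A unitary for either the forward gradient or the directional derivative returns a partial derivative when $v$ is a coordinate vector. Applying Lemma~\ref{lem:mean} to each coordinate with $\delta=0.01/n_\theta$ estimates this mean to error $\epsilon$ in the $l_\infty$ norm with
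\[
O\bigl(n_\theta\log(2n_\theta)\sqrt{g_{\max}}/\epsilon\bigr)
\]
queries. For the networks considered in \cite{Mouton}, which have $n_\theta=O(d^2)$, this is within the bounds of Result~2 and Corollary~1 there.

\section{Discussion}
\label{sec:discussion}

The quadratic speedup comes from the fact that $1-iy$ is almost an eigenvector of $V$, with a residual that is small compared with the phase $2\,\E y$ gained in one step. This requires only a small second moment. Large values of $y$ therefore need no separate treatment, and nothing has to be known about the true spectrum of $V$. The resulting algorithm measures a single qubit and never makes a controlled call to the solver.

On the classical side, we work in discrete time throughout. Coupling the Gaussian and the rounded increments also accounts for the tails, which \cite{Mouton} neglects beyond three standard deviations. The number of qubits per Gaussian no longer depends on $N$.

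The limitations of the original theorem remain. Assumption~\ref{ass:payoff} is restrictive for a squared loss, the speedup is measured against plain Monte Carlo sampling, and an accurate loss estimate does not imply that training converges. We have not optimised constants, nor revisited the parts of \cite{Mouton} on variational circuits, multi-level methods and inner product estimation.

\begin{thebibliography}{99}

\bibitem{Han} J.~Han, A.~Jentzen and W.~E, Solving high-dimensional partial differential equations using deep learning, Proc. Natl. Acad. Sci. USA \textbf{115}, 8505 (2018).

\bibitem{Mouton} L.~Mouton, F.~Reiter, Y.~Chen and P.~Rebentrost, Deep learning-based quantum algorithms for solving nonlinear partial differential equations, arXiv:2305.02019 (2023).

\bibitem{Montanaro} A.~Montanaro, Quantum speedup of Monte Carlo methods, Proc. R. Soc. A \textbf{471}, 20150301 (2015).

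\bibitem{KP} P.~E.~Kloeden and E.~Platen, \emph{Numerical Solution of Stochastic Differential Equations} (Springer, 1992).

\bibitem{Hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\bibitem{Durrett} R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed. (Cambridge University Press, 2019), Chapter~4.

\bibitem{Heinrich} S.~Heinrich, Quantum summation with an application to integration, J. Complexity \textbf{18}, 1 (2002).

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).

\bibitem{CAG} A.~Cornelissen, S.~Apers and S.~Gribling, Improved quantum volume estimation with transducers and amortized quantum walks, arXiv:2609.40217 (2026).

\bibitem{KO} R.~Kothari and R.~O'Donnell, Mean estimation when you have the source code; or, quantum Monte Carlo methods, in Proc. SODA (2023), arXiv:2208.07544.

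\bibitem{Tang} L.~Tang, More-efficient quantum multivariate mean value estimator from generalized Grover operator, arXiv:2504.06940 (2025).

\bibitem{Grover} L.~K.~Grover, A framework for fast quantum mechanical algorithms, in Proc. STOC (1998), arXiv:quant-ph/9711043.

\bibitem{Shyamsundar} P.~Shyamsundar, Non-Boolean quantum amplitude amplification and quantum mean estimation, arXiv:2102.04975 (2021).

\end{thebibliography}

\appendix
\section{Computational Model}
\label{app:model}

We adopt the model of Appendix~A of \cite{Mouton}. Real numbers are held in fixed-point registers long enough for round-off to be ignored. An arithmetic operation has unit cost, and so does the rotation of a qubit through $\arcsin\sqrt x$, controlled on a register holding $x\in[0,1]$. As in amplitude estimation, a call to the inverse of a unitary counts as a query.

For the first step of $V$, we compute $y$ and $x=y^2/(1+y^2)$, so that $\arcsin\sqrt x=\arctan|y|$. We apply the controlled rotation twice. If $y<0$, we place a Pauli $Z$ gate before and after it, which reverses the angle. We then uncompute $x$ and $y$. This takes $O(1)$ operations.

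For the second step, the reflection $2\ket0\bra0-I$ is the one that amplitude estimation also uses. We test each register for zero, flip the sign unless all tests succeed, and undo the tests. The cost is linear in the number of registers.

\end{document}
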